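# Online active multiclass classification: the optimal trade-off between mistakes and label queries on noiseless log-concave streams

Claude

*Autonomous unpublished manuscript*

## Abstract

An online active classifier must predict every instance of a stream while requesting few labels. We determine how few are enough when instances are drawn independently from an isotropic log-concave distribution on $\mathbb R^d$ and are labeled without noise by a homogeneous linear classifier with $C$ classes, some of which may be rare or empty. Fix $C\ge3$ and $\eta\in(0,1)$, and let $d\ge2$. For large $T$ and $(d\ln T)^{1+\eta}\le M\le T^{1-\eta}$, the number of labels that is necessary and sufficient for making at most $M$ mistakes in $T$ rounds, with probability $9/10$, is
$$\Theta\Big(d\ln T+(\ln T/\ln M)^{\min\{C-2,\;d-1\}}\Big).$$
The upper bound is attained by one algorithm for all such distributions, in polynomial time for fixed $C$. The lower bound holds for Gaussian instances. Thus the logarithmic label complexity of binary classification extends to three classes. Beyond that, if $d\ge C-1$ and the mistake budget is polylogarithmic, each further class raises the power of $\ln T/\ln\ln T$ by one. When $C$ and $d$ are both at least $\ln T$, mistakes and queries must total $T^{\Omega(1)}$.

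**Keywords** Online active learning · Multiclass active learning · Label complexity · Log-concave distributions

## 1 Introduction

In online classification, a learner receives instances one at a time and predicts the class of each. In the *active* version of the protocol, it sees a label only if it asks for it, but it is charged for its mistakes on all rounds. The basic question is how many labels are needed to keep the number of mistakes small.

One line of work queries with a probability that decreases with the prediction margin (Cesa-Bianchi et al., 2006; Lu et al., 2016). Zhai et al. (2022) add a term that favors instances on which the model has had little training. In their multiclass rule, this term includes a maximum over all competing classes, so a class about which little is known can trigger a query even when the margin is large. They prove mistake bounds, and they note that they have no upper bound on the number of queries. Their rule suggests the question studied here: *how many labels must an online learner spend on classes that it has barely seen, or not seen at all?*

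Some assumption on the instances is needed, since there are distributions on which active learning does not help even for two classes (Dasgupta, 2005). For homogeneous halfspaces under the uniform distribution on the sphere, about $d\ln(1/\epsilon)$ labels and mistakes suffice to reach error $\epsilon$ (Dasgupta et al., 2009). Balcan and Long (2013) obtain this label complexity for isotropic log-concave distributions. Homogeneity matters, because a biased halfspace can hide a small class (Diakonikolas et al., 2024). Hanneke and Yang (2021) study the trade-off between mistakes and queries for general binary hypothesis classes. Dasgupta (2005) and Sharma (2026) study the related trade-off between labeled and unlabeled data. For binary separators under Gaussian mixtures, Wiener et al. (2015) give polylogarithmic label bounds whose exponent grows with the dimension.

For several classes, label bounds are known under probabilistic models of the labels (Agarwal, 2013; Sekhari et al., 2023) and under margin assumptions (Bressan et al., 2021). Recent work on multiclass linear classifiers under Gaussian and log-concave distributions concerns passive learning (Diakonikolas et al., 2026a, 2026b). We are not aware of an earlier characterization of the online trade-off for these classifiers.

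One might expect the binary answer, $d\ln T$, to persist up to a factor depending on $C$. We show that it does not. Our results, all for noiseless homogeneous targets and independent instances, are the following.

1. We give an algorithm that combines queries near the decision boundaries with queries in the corners where several boundaries meet. For fixed $C$, every isotropic log-concave distribution, and $M$ in the range stated in the abstract, it makes at most $M$ mistakes with probability $9/10$. It uses $O(d\ln T+(\ln T/\ln M)^\kappa)$ labels, where $\kappa=\min\{C-2,d-1\}$.
2. We prove a lower bound for Gaussian instances that matches this in $d$, $T$ and $M$ simultaneously. For fixed $C\ge4$ and $d\ge C-1$, the optimal total of mistakes and queries is therefore $\Theta((\ln T/\ln\ln T)^{C-2})$.
3. We show that this total is $T^{\Omega(1)}$ when $\min\{C,d\}\ge\ln T$. Hence no query rule has a guarantee polynomial in $C$, $d$ and $\ln T$, even on Gaussian data.

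Section 2 fixes the notation. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds and derives the trade-off, and Section 5 concludes.

## 2 Notation

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, and $|a|=\sum_i a_i$ for a vector of nonnegative integers. A distribution $\mu$ is *log-concave* if it has a log-concave density. It is *isotropic* if it has mean zero and identity covariance. A halfspace is *homogeneous* if its boundary contains the origin.

A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$, and at least $2m$ with probability at most $e^{-m/3}$. We also use four known results.

**Claim 1** (Prékopa, 1973) *If $\mu$ is log-concave and $S\subseteq\mathbb R^d\times\mathbb R$ is convex, then $t\mapsto\mu\{x:(x,t)\in S\}$ is log-concave.*

**Claim 2** (Lovász and Vempala, 2007; see Balcan and Long, 2013, Lemma 2) *Orthogonal projections of an isotropic log-concave distribution are isotropic and log-concave. For every $k$ there is $\lambda_k>0$ such that every isotropic log-concave density $f$ on $\mathbb R^k$ satisfies $f(x)\ge\lambda_k$ for $\|x\|\le\lambda_k$, and $f(x)\le\lambda_k^{-1}e^{-\lambda_k\|x\|}$ for all $x$. If $k=1$, then $f\le1$.*

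**Claim 3** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1) *Suppose that a family of sets induces at most $S$ subsets on any $2t$ points. The probability that some member of mass below $q/(2t)$ contains at least $q$ of $t$ independent points is at most $4Se^{-q/16}$.*

**Claim 4** (Vaidya, 1996) *There is a deterministic polynomial-time method that proposes points of $\mathbb R^D$ in sequence and has the following property. If each proposal is answered by a hyperplane separating it from a fixed ball of radius $\epsilon$ in $[-1,1]^D$, then at most $O(D\ln(D/\epsilon))$ such answers can be given.*

## 3 Online active learning for multiclass classification

### 3.1 Problem definition

Let $C\ge3$, $d\ge2$ and $\kappa=\min\{C-2,d-1\}$. A *linear classifier* is a tuple $W=(w_1,\dots,w_C)$ of distinct vectors in $\mathbb R^d$. It predicts $\arg\max_j w_j^\top x$. Ties occur on a null set and are broken by index. The *margins* and *class regions* of $W$ are
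$$m_{jk}(x)=(w_j-w_k)^\top x,\qquad P_j=\{x:m_{jk}(x)\ge0\text{ for all }k\ne j\}.$$

The instances $x_1,\dots,x_T$ are drawn independently from an isotropic log-concave distribution $\mu$. Their labels $y_t$ are given by an unknown linear classifier $W^*$, whose class regions are denoted by $K_1,\dots,K_C$. No lower bound on $\mu(K_j)$ is assumed. At round $t$, the learner sees $x_t$, predicts a class, and decides whether to query $y_t$. It may be randomized, and it knows $C$, $d$, $T$ and its mistake budget.

We call it an *$(M,Q)$-learner for $\mu$* if, for every $W^*$, with probability at least $9/10$ it makes at most $M$ mistakes and at most $Q$ queries. Mistakes are counted on all rounds.

In the rest of this section we fix $\eta\in(0,1)$ and assume
$$T\ge T_0,\qquad (d\ln T)^{1+\eta}\le M\le T^{1-\eta},\tag{1}$$
where $T_0$ is large enough in terms of $C$ and $\eta$. Constants in $O(\cdot)$ depend only on $C$ and $\eta$. Note that (1) implies $d\le T$.

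### 3.2 Cutting-plane updates

The learner stores every queried example and maintains a hypothesis by cutting planes, as in Maass and Turán (1994). This requires a target with a margin. The vectors of $W^*$ may cluster at arbitrarily small scales, so we first compress those scales.

**Lemma 1** *Let $\gamma=T^{-3C}$. With probability at least $0.99$, there are vectors $w_1^\circ,\dots,w_C^\circ$ of norm at most $1/2$ such that $(w^\circ_{y_t}-w_k^\circ)^\top x_t\ge\gamma\|x_t\|$ for all $t\in[T]$ and $k\ne y_t$.*

*Proof* Let $\xi=T^{-3}$. By Markov's inequality, all $\|x_t\|^2$ are at most $200dT$ with probability at least $0.995$. By the last part of Claim 2, with probability at least $0.995$ we have $|u^\top x_t|\ge1/(200C^2T)$ for all $t$ and all normalized differences $u$ of two target vectors. On both events,
$$(w^*_{y_t}-w^*_k)^\top x_t\ge2C\xi\,\|w^*_{y_t}-w^*_k\|\,\|x_t\|.\tag{2}$$

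Take a minimum spanning tree of the target vectors, with edge lengths $\ell_1\ge\dots\ge\ell_{C-1}$. Keep the direction of every edge, put one vertex at the origin, and change the lengths to
$$\ell'_1=\frac1{2C},\qquad \frac{\ell'_{i+1}}{\ell'_i}=\max\Big\{\frac{\ell_{i+1}}{\ell_i},\,\xi\Big\}.$$
Let $w_j^\circ$ be the new vertices. For $e\ge i$, the ratios $\ell_e/\ell_i$ and $\ell'_e/\ell'_i$ are either equal or both at most $\xi$.

Let $i$ be the smallest edge index on the tree path from $j$ to $k$. Then $(w_j^*-w_k^*)/\ell_i$ and $(w_j^\circ-w_k^\circ)/\ell'_i$ are within distance $C\xi$. Minimality of the tree gives $\|w_j^*-w_k^*\|\ge\ell_i$. For $j=y_t$, (2) now yields $(w^\circ_j-w^\circ_k)^\top x_t\ge C\xi\ell'_i\|x_t\|\ge\gamma\|x_t\|$. ∎

To *refresh* the hypothesis, take the current proposal of Claim 4 in $\mathbb R^{Cd}$ and perturb it by at most $\gamma/4$ so that its $C$ vectors are distinct. If the result predicts $k\ne y$ on a stored example $(x,y)$, answer with the cut $(w_y-w_k)^\top x\ge\gamma\|x\|/2$ and repeat. A refreshed hypothesis is thus consistent with all stored examples.

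The proposal violates the cut. On the event of Lemma 1, the ball of radius $\gamma/4$ around $(w_j^\circ)_j$ satisfies it. Hence the whole run makes $O(d\ln T)$ cuts. If this bound is exceeded, the learner *aborts* and makes no further queries.

### 3.3 Margin-based queries

The first kind of query tests whether a true class extends beyond its predicted region. The next lemma shows that if it does, then mistakes are frequent in a thin shell around the predicted boundary, whatever the dimension.

**Lemma 2** *Let $f_1,\dots,f_m$ be nonzero linear forms, let $a_1,\dots,a_m,\rho>0$, and set*
$$P(t)=\{x:f_k(x)\ge-ta_k\text{ for all }k\},\qquad P=P(0),\qquad Z=P(1)\setminus P(-1).$$
*Suppose that $\mu(P)\ge8m\rho$ and that each band $I_k=P\cap\{f_k\le a_k\}$ has mass in $[\rho,4\rho]$. Then $\rho\le\mu(Z)\le12m\rho$. Moreover, every convex set $K$ with $\mu(K\setminus P)>\rho$ satisfies $\mu(Z\cap(K\triangle P))\ge\rho/(8m)$.*

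*Proof* Let $p=\mu(P)$ and $e=p-\mu(P(-1))$, so that $\rho\le e\le4m\rho\le p/2$. By Claim 1, $\mu(P(1))\le p^2/(p-e)\le p+2e$. Hence $e\le\mu(Z)\le3e$.

If $\mu(K\cap I_k)<\rho/2$ for some $k$, then $I_k\setminus K$ proves the second assertion. Assume otherwise. By continuity, there is $t>0$ such that the convex set $K'=K\cap P(t)$ satisfies $\mu(K'\setminus P)=\rho/(4m)$.

The function $G_k(u)=\mu(K'\cap\{f_k\le ua_k\})$ is log-concave, with $G_k(0)\le\rho/(4m)$ and $G_k(1)\ge\rho/2$. Therefore
$$G_k(-1)\le G_k(0)^2/G_k(1)\le\rho/(8m^2).$$
Summing over $k$ gives $\mu(K'\setminus P(1))\le\rho/(8m)$. The rest of $K'\setminus P$ has mass at least $\rho/(8m)$ and lies in $Z$. ∎

Given a scale $\rho$, a *slot* is a run of $n=\lceil100C/\rho\rceil$ consecutive rounds. For a nonempty set $J$ of classes, a *probe* refreshes the hypothesis and then uses two slots.

- The first slot makes no queries. For $j\in J$ and $k\ne j$, it sets $a_{jk}$ to the $\lceil2\rho n\rceil$-th smallest value of $m_{jk}$ among its instances in $P_j$. These widths define a shell $Z_j$ for $P_j$, as in Lemma 2.
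- The second slot queries its first instance in $\bigcup_{j\in J}Z_j$. It makes no query if there is no such instance or if a width is undefined.

The probe *succeeds* if its hypothesis misclassifies the queried instance. A hypothesis is *accurate* if $\mu(K_j\setminus P_j)\le\rho$ for all $j\in J$. It is *testable* if $\mu(P_j)\ge8C\rho$ for all $j\in J$.

**Lemma 3** *Given the past, a probe whose hypothesis is testable but not accurate succeeds with probability at least $\theta_1=1/(384C^3)$.*

*Proof* By the binomial tail bounds, all bands have mass in $[\rho,4\rho]$ with probability at least $1-2C^2e^{-\rho n/3}\ge1/2$. In that case, by Lemma 2, the union of the shells has mass in $[\rho,12C^2\rho]$, and its misclassified part has mass at least $\rho/(8C)$. The second slot meets this union with probability at least $1/2$. The first instance to do so has the conditional law of $\mu$ on the union. ∎

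### 3.4 Corner-based queries

Probes give no guarantee about the classes outside $J$. Such a class cuts a cap out of a cone assigned to a known class. If at least one class is outside $J$, the known classes divide the space into cones with at most $C-2$ facets each. We now find a few cells that detect every sufficiently large cap of such a cone. The construction adapts the cap coverings of polytopes of Bárány and Larman (1988), using a grid with a large ratio $R$.

**Lemma 4** *There are constants $\theta\in(0,1)$, $A$ and $R_0$, depending only on $C$, with the following property. Let $\Gamma$ be an intersection of at most $C-2$ homogeneous halfspaces. Let $R\ge R_0$, let $s\ge1$ be an integer, and let $\rho=R^{-s}$. Without knowing $\mu$, one can construct at most $As^{\kappa-1}$ disjoint polyhedral cells in the interior of $\Gamma$ such that, for every open homogeneous halfspace $H$ with $\mu(\Gamma\cap H)\ge R^{C+1}\rho$, some cell $B$ satisfies*
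$$\mu(B)\ge R\rho\quad\text{and}\quad\mu(B\cap H)\ge\theta\mu(B).$$

*Proof* Here $c$ denotes positive constants that depend only on $C$ and may change from line to line.

*Construction.* Let $k=\min\{C-2,d\}$, and let $E$ be a $k$-dimensional subspace containing the normals that define $\Gamma$. Split $\Gamma\cap E$ along the orthants of an orthonormal basis of $E$. Triangulate each full-dimensional piece using its extreme rays. The number of simplicial cones obtained is bounded in terms of $C$.

Consider one of them, with unit generators $v_1,\dots,v_k$, and let $\Delta=|\det(v_1,\dots,v_k)|\le1$. Write the projection of $x$ onto $E$ as $\sum_i\tau_iv_i$, and let $\sigma=\{x:\tau_i>0\text{ for all }i\}$. The generators have nonnegative inner products, so on $\sigma$
$$\max_i\tau_i\le\Big\|\sum_i\tau_iv_i\Big\|\le\sum_i\tau_i.\tag{3}$$

Let $\lambda=\lambda_{k+1}/(k+1)$. For $a\in\mathbb Z_{\ge0}^k$, define
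$$B_a=\{x:\tfrac12\lambda R^{-a_i}<\tau_i\le\lambda R^{-a_i}\text{ for all }i\}.$$
Let $n_0$ be the largest integer with $\Delta R^{-n_0}\ge R^2\rho$, so that $n_0\le s-2$. If $n_0<0$, keep no cell of $\sigma$. Otherwise keep $B_0$ and the cells with $|a|=n_0$. When $k=d$, keep only those for which some $a_i$ is zero.

The cells are disjoint for $R\ge2$. Their number is at most $1+s^{k-1}$ if $k<d$, and at most $1+ks^{k-2}$ if $k=d$. In both cases the exponent is $\kappa-1$.

*Masses of the cells.* Given $H$, choose $\sigma$ with $\mu(\sigma\cap H)\ge cR^{C+1}\rho$. Write
$$H=\Big\{\sum_i\alpha_i\tau_i+\beta z>0\Big\},\qquad\beta\ge0,$$
where $z$ is the coordinate of $x$ along a unit vector orthogonal to $E$. If $k=d$, take $\beta=0$ and let $z$ be an auxiliary independent standard Gaussian variable.

By Claim 2 and (3), the density of $(\tau,z)$ is at least $c\Delta$ on $(0,\lambda]^k\times[-\lambda,\lambda]$. For positive $\tau$, it is at most $c^{-1}\Delta\exp(-c(\sum_i\tau_i+|z|))$. Hence
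$$c\Delta R^{-|a|}\le\mu(B_a)\le c^{-1}\Delta R^{-|a|}.\tag{4}$$
In particular, every kept cell has mass at least $cR^2\rho\ge R\rho$.

*Mass of the cap.* Since $\sigma\cap H$ is nonempty, we may normalize so that $\max\{\beta,\alpha_1,\dots,\alpha_k\}=1$. Let $\ell_i=1/\max\{1,|\alpha_i|\}$ and $I=\{i:\alpha_i<-1\}$. On $\sigma\cap H$, every $i\in I$ satisfies
$$\tau_i\le\ell_i\Big(|z|+\sum_{j\notin I}\tau_j\Big).$$
Integrate the upper bound on the density, first over the coordinates in $I$. This gives $\mu(\sigma\cap H)\le c^{-1}\Delta\prod_i\ell_i$, and so
$$\Delta\prod_i\ell_i\ge cR^{C+1}\rho.\tag{5}$$

*Choice of the cell.* If $\beta<1$, choose an index with $\alpha_i=1$, call it the *pivot*, and set its $a_i$ to zero. For every other index, let $a_i$ be the least integer with $R^{-a_i}\le\ell_i/(2k)$. By (5),
$$\Delta R^{-|a|}\ge\Delta(2kR)^{-k}\prod_i\ell_i\ge cR^3\rho\ge R^2\rho.$$
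Thus $|a|\le n_0$. Increase a non-pivot coordinate until $|a|=n_0$. If there is no such coordinate, then $a=0$. A pivot always exists when $k=d$, so in every case $B_a$ is a kept cell.

On $B_a$, the non-pivot terms $\alpha_i\tau_i$ sum to at least $-\lambda/2$. If also $\lambda/2<z\le\lambda$, then $\beta z$ and the pivot term, if any, sum to more than $\lambda/2$. This event is therefore contained in $H$. Its probability is at least $c\Delta R^{-|a|}$, and (4) completes the proof. ∎

### 3.5 The algorithm

Let $\theta_2=\theta/(4C)$ and $b=\lceil2/\theta_2\rceil$. Consider the branching process in which an individual has $b$ children with probability $\theta_2$ and none otherwise. Its mean offspring is at least two, so it survives with some probability $\theta_3>0$ that depends only on $C$. Set
$$r=\Big\lceil\frac{200C}{\theta_3}\Big\rceil,\qquad R=M^{\eta/(4(C+r+3))},\qquad L=\Big\lceil\frac{64\ln M}{\theta_1}\Big\rceil,\qquad q=\lceil100Cd\ln T\rceil.$$
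By (1), $R$ exceeds any given constant once $T_0$ is large.

A class is *established* once $q$ of its examples are stored. The *Shell and Corner Querying* algorithm (SCQ) refines the boundaries of the established classes and searches the corners for the others.

**Algorithm 1: SCQ** (the run ends at round $T$)

1. Let $g_0$ be any classifier. Predict with $g_0$ on the first $Cq$ rounds and query all of them.
2. For each stage $s=1,2,\dots$, let $\rho_s=R^{-s}$, and let $J_s$ be the set of classes established before the stage. Predict with $g_{s-1}$ throughout the stage, and perform Steps 3–7 at scale $\rho_s$.
3. Run blocks of $L$ probes for $J_s$ until a block is *quiet*, meaning that at most $\theta_1L/8$ of its probes succeed.
4. Let $g_s$ be the plurality vote of the $L$ hypotheses of the quiet block. If $J_s=[C]$, end the stage.
5. Draw one of these $L$ hypotheses uniformly at random. For each $i\in J_s$, construct the cells of Lemma 4 for the cone $\Gamma_i=\{x:m_{ik}(x)\ge0\text{ for all }k\in J_s\setminus\{i\}\}$.
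6. *Sweep.* During one slot, query the first instance that falls in each cell. Whenever a query in a cell $B$ returns a class that was not yet established, add $b$ copies of $B$ to an initially empty queue.
7. *Follow-up.* While the queue is nonempty, remove a cell $B$ and, during one slot, query the first instance that falls in $B$. Add to the queue as in Step 6.

Step 1 ensures that $J_s$ is nonempty. The cones $\Gamma_i$ cover $\mathbb R^d$ and have disjoint interiors, so all cells of a stage are disjoint.

### 3.6 Theoretical analysis for SCQ

**Theorem 1** *Under (1), SCQ is an $(M,Q)$-learner for every isotropic log-concave $\mu$, with*
$$Q=O\big(d\ln T+(\ln T/\ln M)^\kappa\big).$$
*The bound on the number of queries holds on every run.*

**Remark 1** Only the sweeps contribute to the second term. A sweep spends at most one label per cell, and more labels go to a cell only when it reveals a class that is not established. This is why $d$ does not multiply the second term.

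**Remark 2** For fixed $C$, each round takes $\mathrm{poly}(d,\ln T)$ operations on real numbers. The triangulations are computed in dimension at most $C-2$.

*Proof of Theorem 1*

*Step 1: queries and slots.* A completed stage $s$ lasts at least $R^s$ rounds. Hence at most $N=\lceil\ln T/\ln R\rceil=O(\ln T/\ln M)$ stages begin.

A successful probe forces a cut at the next refresh, so there are $O(d\ln T)$ successful probes. The completed blocks that are not quiet therefore contain $O(d\ln T)$ probes. The other blocks contain at most $NL=O(\ln T)$ probes.

At most $Cq$ queries return a class that was not yet established, so there are at most $bCq$ follow-ups. The sweeps make $\sum_{s\le N}O(s^{\kappa-1})=O(N^\kappa)$ queries. This proves the query bound. It also shows that the whole run has $O(d\ln T)$ slots.

*Step 2: hypotheses are testable.* Intersections of $C-1$ homogeneous halfspaces induce at most $T^{2Cd}$ subsets on $2T$ points. Apply Claim 3 for every $t\le T$. With probability at least $0.99$, every class region of a linear classifier that contains $q$ of the first $t$ instances has mass at least $q/(2t)$.

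By Step 1, stage $s$ starts after $O(qR^{s-1})$ rounds. Its hypotheses are consistent with the stored examples. So for $j\in J_s$, their regions satisfy $\mu(P_j)=\Omega(R\rho_s)$, which is at least $8C\rho_s$. On this event, the hypothesis of every probe is testable.

*Step 3: quiet blocks are mostly accurate.* By Lemma 3, the probability that a given block is quiet and has at least $L/4$ testable, inaccurate hypotheses is at most
$$\Pr\big[\mathrm{Bin}(\lceil L/4\rceil,\theta_1)\le\theta_1L/8\big]\le e^{-\theta_1L/32}\le M^{-2}.$$
There are $O(d\ln T)=O(M)$ blocks, so with probability at least $0.99$ this happens for none of them. Together with Step 2, this means that more than $3/4$ of the hypotheses of each quiet block are accurate.

Let $u_s=\sum_{j\notin J_s}\mu(K_j)$. An accurate hypothesis has error $\sum_j\mu(K_j\setminus P_j)\le C\rho_s+u_s$. Wherever the plurality vote is wrong, at least $L/2$ hypotheses are wrong, including at least $L/4$ accurate ones. Markov's inequality gives
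$$\mathrm{err}(g_s)\le4(C\rho_s+u_s).\tag{6}$$

*Step 4: missing classes are found in time.* Call stage $s$ *late* if $u_s>R^{C+2}\rho_s$. Suppose that a late stage draws an accurate hypothesis in Step 5 of the algorithm. There are $j\notin J_s$ and $i\in J_s$ with
$$\mu(K_j\cap\Gamma_i)\ge u_s/C^2\ge R^{C+1}\rho_s.$$
Up to null sets, the halfspace $H=\{x:(w_j^*-w_i^*)^\top x>0\}$ contains $K_j$ and avoids $K_i$. Let $B\subseteq\Gamma_i$ be the cell that Lemma 4 provides for $H$.

For $k\in J_s\setminus\{i\}$, the cell $B$ is disjoint from $P_k$, so accuracy gives $\mu(B\cap K_k)\le\rho_s$. The classes outside $J_s$ therefore occupy a part of $B$ of mass at least
$$\theta\mu(B)-C\rho_s\ge\theta\mu(B)/2.$$
One of them, say $j'$, has conditional probability at least $\theta/(2C)$ in $B$.

A slot meets $B$ with probability at least $1/2$. So, given the past, the sweep and each follow-up on $B$ return the label $j'$ from $B$ with probability at least $\theta_2$. Until $j'$ is established, each such label creates $b$ more follow-ups on $B$, and these attempts dominate the branching process of Section 3.5. Hence, with conditional probability at least $\theta_3$, the stage either establishes a class outside $J_s$ or is still running at round $T$.

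That outcome can occur in at most $C$ stages. Let $X$ count the late stages that complete a quiet block with more than $3/4$ accurate hypotheses. We have shown that $\frac34\theta_3\,\mathbb E X\le C$, so $X\le r$ with probability at least $0.99$.

Assume this event and those of Steps 2 and 3. For a completed stage $s>r$, one of the stages $s-r,\dots,s$ is not late. Since $u_s$ is nonincreasing,
$$u_s\le R^{C+r+2}\rho_s.\tag{7}$$
For $s\le r$, (7) holds trivially.

*Step 5: mistakes.* The events of Lemma 1 and Steps 2–4 hold together with probability at least $0.96$, and then the learner does not abort. By (6) and (7), the predictor used in stage $s$ has error $O(R^{C+r+3}\rho_s)=O(M^{\eta/4}\rho_s)$. This is also true for $s=1$, since errors are at most one.

Let $V$ be the sum over all rounds of the conditional probability of a mistake given the past. A slot of stage $s$ has $O(1/\rho_s)$ rounds, and there are $O(d\ln T)$ slots. By (1), $d\ln T\le M^{1-\eta/2}$. Thus
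$$V\le Cq+O(M^{\eta/4}d\ln T)=O(M^{1-\eta/4})\le M/100.$$

Finally, count only the mistakes on rounds at which the partial sum of $V$, including that round, is at most $M/100$. This count has expectation at most $M/100$, so it exceeds $M$ with probability at most $0.01$. On the events above it counts all mistakes. The total failure probability is at most $0.05$. ∎

## 4 Lower bounds and the optimal trade-off

### 4.1 Hiding one class

In Sections 4.1 and 4.2, $\mu$ is the standard Gaussian distribution, and $x^{(i)}$ is the $i$th coordinate of $x$. Let $1\le k\le\kappa$ and write $z=x^{(k+1)}$. For $\alpha\in\mathbb R_{\ge0}^k$, define the *cap*
$$A(\alpha)=\Big\{x:x^{(1)},\dots,x^{(k)}>0,\ \ \sum_{i\le k}\alpha_ix^{(i)}<z\Big\}.$$

Any finite family of caps has a common point, and a single query at that point would test all of them. An online learner cannot wait for such a point, because it must test each cap before many instances have fallen into it. The next lemma adds this deadline to the hidden-cap argument of Dasgupta (2005).

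**Lemma 5** *Let $M\ge1$. Suppose that caps $A_1,\dots,A_n$ contain pairwise disjoint sets $D_a\subseteq A_a$ such that*
$$\mu(A_a)\ge\frac{20M}{T},\qquad\mu(A_a\setminus D_a)\le\frac{\mu(A_a)}{210M}.$$
*Then every $(M,Q)$-learner for $\mu$ has $Q\ge n/2$.*

*Proof* Let $e_1,\dots,e_d$ be the standard basis. Define a target $W^0$ by $w_i=-e_i$ for $i\le k$, $w_{k+1}=0$, and $w_j=-e_1/j$ for $k+2\le j\le C$. It assigns class $k+1$ to the orthant $O=\{x^{(1)},\dots,x^{(k)}>0\}$, and class $C$ has mass zero.

For $A_a=A(\alpha)$, obtain $W^a$ by replacing $w_C$ with $\epsilon(e_{k+1}-\sum_i\alpha_ie_i)$. Inside $O$, this changes the label exactly on $A_a$. Outside the closure of $O$, the best score under $W^0$ is positive, so the mass on which the label changes tends to zero with $\epsilon$. Choose $\epsilon>0$ so that this mass is at most $1/(10T)$.

Run the learner on $W^0$ and on $W^a$ with the same instances and the same internal randomness. Let $t_a=\lceil20M/\mu(A_a)\rceil\le T$, so that $20M\le t_a\mu(A_a)\le21M$. Each of the following events fails with probability at most $1/10$:

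- the run on $W^0$ respects both budgets;
- the run on $W^a$ respects both budgets;
- the two targets agree on all instances outside $A_a$;
- more than $2M$ of the first $t_a$ instances lie in $A_a$;
- none of the first $t_a$ instances lies in $A_a\setminus D_a$.

Suppose that all five hold. If the run on $W^0$ made no query in $A_a$ by round $t_a$, the two runs would make the same predictions up to that round. Together they would make more than $2M$ mistakes, a contradiction.

So, with probability at least $1/2$, the run on $W^0$ respects its budgets and queries a point of $D_a$. The sets $D_a$ are disjoint, and summing over $a$ gives $Q\ge n/2$. ∎

### 4.2 Lower bounds for Gaussian instances

**Theorem 2** *Let $M\ge1$. Every $(M,Q)$-learner for the standard Gaussian distribution satisfies the following.*

*(a) If $N=\lfloor\ln T/\ln(500\kappa^2M)\rfloor-\kappa-1$ is at least $\kappa$, then $Q\ge\frac12\binom N\kappa$.*

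*(b) Under (1), $Q\ge(d-1)\log_2\big(T/(4\pi M)\big)-1$.*

*(c) There are absolute constants $c>0$ and $T_1$ such that $M+Q\ge T^c$ whenever $T\ge T_1$ and $\min\{C,d\}\ge\ln T$.*

*Proof* (a) Let $k=\kappa$ and $R=500k^2M$. There are $\binom Nk$ vectors $a$ of $k$ positive integers with $|a|\le N$. For each of them, let $A_a=A(R^{a_1},\dots,R^{a_k})$ and
$$D_a=A_a\cap\{x^{(i)}/z>R^{-a_i-1}\text{ for all }i\le k\}.$$
On $D_a$ we have $R^{-a_i-1}<x^{(i)}/z<R^{-a_i}$, so these sets are disjoint.

The cap $A_a$ contains the event that $z>1$ and $0<x^{(i)}<R^{-a_i}/k$ for all $i\le k$. The Gaussian density exceeds $1/5$ on $[0,1]$, and $\Pr[z>1]>1/7$. Hence
$$\mu(A_a)\ge\tfrac17(5k)^{-k}R^{-|a|}\ge R^{-N-k}\ge R/T\ge20M/T.$$

Given $z>0$, the vector $u=(x^{(i)}/z)_{i\le k}$ has density proportional to $(1+\|u\|^2)^{-(k+1)/2}$. On $A_a$ we have $\|u\|\le1/R$. So, given $A_a$, the density of $(R^{a_i}u_i)_i$ is at most twice the uniform density on the simplex $\{\tau>0:\sum_i\tau_i<1\}$. Under the uniform law, each coordinate is at most $1/R$ with probability at most $k/R$. Therefore
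$$\mu(A_a\setminus D_a)/\mu(A_a)\le2k^2/R=1/(250M),$$
and Lemma 5 applies.

(b) We use the counting argument of Kulkarni et al. (1993). Let $\phi=4\pi M/T\le1$. A spherical cap of angular radius $\phi$ has normalized measure at most $\phi^{d-1}$. So there are $n=\lceil\phi^{1-d}\rceil\le T^d$ unit vectors at pairwise angles at least $\phi$. For each such vector $u$, take the target $w_1=u$, $w_2=-u$ and $w_j=u/j$ for $j\ge3$. It uses only labels 1 and 2.

Two of these targets disagree on mass at least $4M/T$. With probability at least $1-T^{2d}e^{-M/2}\ge0.9$, every pair disagrees on more than $2M$ instances. On that event, a sequence of predictions is within $M$ mistakes of at most one target.

For fixed instances and internal randomness, runs with at most $Q$ binary answers produce at most $2^Q$ sequences of predictions. For each target, the learner respects its budgets and the event above holds with probability at least $0.8$. Taking expectations gives $2^Q\ge0.8n$.

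(c) Let $k$ be a large multiple of 8. By greedy selection and Hoeffding's inequality for the hypergeometric law, there are at least $e^{k/16}$ subsets $I\subseteq[k]$ of size $k/2$ such that $|I\setminus I'|\ge k/8$ for any two of them. For a small absolute constant $\epsilon>0$, let $A_I=A(\mathbf 1_I/(\epsilon\sqrt k))$.

Restricting to $z>\sqrt k$ and $x^{(i)}<2\epsilon$ for $i\in I$ gives $\mu(A_I)\ge e^{-k}(\epsilon/5)^{k/2}$. On $A_I\cap A_{I'}$, the $m\ge5k/8$ coordinates in $I\cup I'$ are positive and sum to less than $2\epsilon\sqrt k\,z$. Since $\mathbb E|z|^m\le m^{m/2}$,
$$\mu(A_I\cap A_{I'})\le\frac{(2\epsilon\sqrt k)^m\,m^{m/2}}{m!}\le(7\epsilon)^{5k/8}\le8^{-k}\mu(A_I),$$
where the last step fixes $\epsilon$.

Let $D_I$ be the part of $A_I$ that lies in no other cap of the family. Then $\mu(A_I\setminus D_I)\le4^{-k}\mu(A_I)$. Take $k=8\lfloor c'\ln T\rfloor$, with an absolute constant $c'>0$ small enough that $k\le\kappa$ and $\mu(A_I)\ge20\cdot2^k/T$. By Lemma 5, either $M>2^k$ or $Q\ge e^{k/16}/2$. ∎

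### 4.3 The optimal trade-off

Let $Q^*(T,M)$ be the least $Q$ for which a single algorithm is an $(M,Q)$-learner for every isotropic log-concave distribution on $\mathbb R^d$.

**Theorem 3** *Let $C\ge3$, $d\ge2$ and $\eta\in(0,1)$. Under (1),*
$$Q^*(T,M)=\Theta\Big(d\ln T+\Big(\frac{\ln T}{\ln M}\Big)^{\min\{C-2,\,d-1\}}\Big),$$
*with constants depending only on $C$ and $\eta$. The same holds if the distribution is known to be standard Gaussian.*

*Proof* Theorem 1 gives the upper bound. Theorem 2(b) gives $\Omega(d\ln T)$, since $T/M\ge T^\eta$. If $\ln T/\ln M$ exceeds a large constant depending on $C$, Theorem 2(a) gives $\Omega((\ln T/\ln M)^\kappa)$. Otherwise this term is bounded and is absorbed by the first. ∎

**Corollary 1** *Fix $C\ge4$ and $d\ge3$, so that $\kappa\ge2$, and let $T\to\infty$.*

*(a) The least value of $M+Q^*(T,M)$ is $\Theta((\ln T/\ln\ln T)^\kappa)$.*

*(b) For $M\ge2$, we have $Q^*(T,M)=O(\ln T)$ if and only if $\ln M=\Omega((\ln T)^{1-1/\kappa})$.*

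*Proof* Apply Theorem 3 with $\eta=1/2$, and note that $Q^*$ is nonincreasing in $M$. For the upper bound in (a), take $M=(d\ln T)^{3/2}$. For the lower bound, either $M\ge(d\ln T)^\kappa$, or $Q^*(T,M)\ge Q^*(T,(d\ln T)^\kappa)$. Part (b) follows by comparing the two terms of Theorem 3, and by monotonicity outside the range (1). ∎

**Remark 3** In fixed dimension with three classes, $O(\ln T)$ labels suffice for polylogarithmically many mistakes. With four classes in $\mathbb R^3$, a learner limited to $O(\ln T)$ labels needs a mistake budget of $\exp(\Omega(\sqrt{\ln T}))$.

**Remark 4** The additional cost comes from predicting while learning. For $M=\sqrt T$, the second term of Theorem 3 is constant. With a smaller budget, the learner must examine the sets $D_a$ separately. These sets are described by $\kappa$ margins at once, so the gap between the two best scores of $W^0$ does not identify them.

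## 5 Conclusion

For noiseless homogeneous linear classifiers on isotropic log-concave streams, and for mistake budgets in the range (1), we have determined the label complexity up to factors depending on $C$ and $\eta$. It is the sum of two costs. Locating the boundaries of the known classes takes $d\ln T$ labels. Checking in time for a missing class takes $(\ln T/\ln M)^{\min\{C-2,d-1\}}$ labels. Natural next steps are to find the sharp dependence on $C$, to treat mistake budgets of order $d\ln T$, and to allow label noise.
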